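# Reduction of multiple integral equations to first order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a controlled multiple integral equation can be rewritten, exactly, as a finite system of first-order integral equations. For Fredholm equations with $C^\infty$ kernels, and with states and controls in a compact set, one additional scalar unknown always suffices. For Volterra equations we prove a superposition theorem of Kolmogorov's type: every $r$-linear Volterra integral with a $C^\infty$ kernel is computed by a finite circuit of time-varying linear filters and multipliers, in which only the last filters depend on the kernel. With filters of class $C^k$, the number required is of exact order $k^{r-1}$ in the worst case. For nonlinear Volterra operators of finite order, with smooth kernels that are analytic in time, we obtain a rank condition that is necessary and sufficient for first-order realizations of every finite smoothness to exist. Explicit examples show that the orders of Volterra systems form a strict hierarchy.

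## 1. The order of a multiple integral equation.

A controlled Volterra equation of order $r$, with state $y$ and control $u$, is an equation

$$y=y_0+\Phi(y,u),\tag{1.1}$$

where the operator $\Phi$ acts on the pair $w=(y,u)$ by

$$(\Phi w)(t)=f_0(t)+\sum_{j=1}^r\frac1{j!}\int_{[0,t]^j}f_j\big(t,s_1,\dots,s_j,w(s_1),\dots,w(s_j)\big)\,ds .\tag{1.2}$$

In a Fredholm equation, a fixed domain takes the place of $[0,t]$. The classical theory concerns $r=1$. Belbas [B] proposed the equations with $r>1$ as a new class of control systems, and derived optimality conditions for $r=2$. The numerical solution of such equations is treated in [BB].

The order may drop when further unknowns are admitted. To know whether the higher orders give new control systems, one has to find out when this happens.

*Example 1.1.* If $f_2=g(t,s_1,v_1)\,g(t,s_2,v_2)$, then the double integral in (1.2) is the square of the new unknown $z(t)=\int_0^tg(t,s,w(s))\,ds$. A general smooth kernel is an infinite series of products, so this device calls for infinitely many unknowns.

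*Example 1.2.* Let $w$ take values in $[0,1]$, and consider the kernels

$$F(t,s_1,s_2)\,v_1v_2,\qquad e^{(t-s_1)(t-s_2)v_1v_2}-1,\qquad e^{v_1v_2}-1,$$

with $F$ any symmetric $C^\infty$ function. We shall see that, for each finite $k$, the first two operators are produced exactly by finite first-order systems with $C^k$ kernels. For some analytic $F$ this is impossible with $C^\infty$ kernels. For the third operator it is impossible even with kernels that are merely continuous in time. ///

Our results are the following. In all of them, the enlarged system is required to be smooth in its state variables.

1. A Fredholm operator of finite order with $C^\infty$ kernels reduces to first order with one additional scalar unknown, for inputs in a compact set. Under a growth condition the order may be infinite (Theorem 3.1).
2. Every $r$-linear Volterra integral with a $C^\infty$ kernel is a finite superposition of multiplications and $O(k^{r-1})$ linear Volterra integrals with $C^k$ kernels. The inner integrals are the same for all kernels (Theorem 5.1).
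3. If the kernels in (1.2) are smooth, and analytic in time, then $\Phi$ has first-order realizations of every finite smoothness if and only if certain matrices, formed from the derivatives of the kernels at $s_1=t$, have finite rank. The ranks bound the least number of unknowns from both sides (Theorem 7.1).
4. The exponent $r-1$ is optimal, and for each $r\ge2$ there are operators of order $r$ with no realization of lower order (Theorems 8.1 and 8.2).

The criterion in item 3 concerns the operator $\Phi$, with $w$ as a free input. When it holds, (1.1) is reduced as well. When it fails and the kernels depend on $y$, a particular equation (1.1) might still be reducible. The examples in item 4 do not depend on $y$, so they are irreducible as control systems.

Realization by *differential* equations is a classical subject; see Jakubczyk [J] and Fliess [F]. Brockett [BR] showed that a finite Volterra series has such a realization exactly when its kernels are separable, that is, finite sums of products of functions of one variable; see also [CR]. The closest predecessor of item 2 is the problem of synthesizing a Volterra kernel from finitely many time-invariant linear systems and multipliers, studied by Schetzen [S] and discussed in [R]. Only special kernels can be synthesized in that way. For general kernels there are approximation theorems, such as [BC], in which the dimension grows as the error decreases. The passage in the opposite direction, from products of Volterra integrals to iterated integrals, is studied in [GR].

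Our question is an analogue of Hilbert's thirteenth problem, with the multiplicity of an integral in place of the number of variables of a function. Items 2 and 4 correspond to the theorems of Kolmogorov [K] and Vitushkin [V], but we use neither of them.

## 2. Realizations and diagonal matrices.

We set $I=[0,1]$ and fix a compact set $W\subset\mathbb R^m$. An *input* is a measurable function with values in $W$. The operator (1.2) will be scalar-valued; a vector-valued operator is treated one component at a time.

The kernels $f_j$ are assumed to be $C^\infty$ on the whole Euclidean space, and symmetric under permutations of the pairs $(s_a,v_a)$. We call them *analytic in time* if, for fixed $v_1,\dots,v_j\in W$, they are real-analytic near $I^{j+1}$.

We fix $v_0\in W$ and normalize the kernels so that

$$f_j=0\quad\text{whenever one of }v_1,\dots,v_j\text{ equals }v_0 .\tag{2.1}$$

To achieve this, split $f_j$, in each variable $v_a$, into its value at $v_0$ and the remainder, and integrate out those $s_a$ for which $v_a$ has been frozen. This preserves smoothness, symmetry, analyticity in time, and polynomial dependence on the $v_a$.

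A *system of order $p$ and dimension $n$* consists of an equation for $z(t)\in\mathbb R^n$,

$$z(t)=g_0(t)+\sum_{l=1}^p\int_{t>\sigma_1>\dots>\sigma_l>0}g_l\big(t,\sigma,z(\sigma),w(\sigma)\big)\,d\sigma,\tag{2.2}$$

and an output $h(t,z(t))$. Here $z(\sigma)$ stands for $(z(\sigma_1),\dots,z(\sigma_l))$, and similarly for $w(\sigma)$. Integrals over cubes are a special case.

The system is *of class $k$*, where $0\le k\le\infty$, if the derivatives of $g_l$ and $h$ of order at most $k$ in the time variables, and of any order in the state variables, exist and are continuous up to the boundary. No differentiability in the input values is required.

The system is a *realization* of $\Phi$ if, for every input, (2.2) has a continuous solution on $I$ and $h(t,z(t))=(\Phi w)(t)$. The solution is unique by Gronwall's inequality. We write $n_k$ for the least dimension of a first-order realization of class $k$, with $n_k=\infty$ if there is none.

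Given a first-order realization, the substitution $w=(y_0+h(\cdot,z),u)$ turns (2.2) into a first-order controlled equation for $z$. Its solutions correspond exactly to those of (1.1), as long as $(y,u)$ takes values in $W$.

For $N\ge1$ and $\tau\in I$, the *diagonal matrix* $H_N(\tau)$ has the entries

$$(\partial_t^{\,i}f_j)(\tau,\tau,s_2,\dots,s_j,\,v,v_2,\dots,v_j),\tag{2.3}$$

where $\partial_t$ acts on the first argument only. The rows are indexed by $v\in W$. The columns are indexed by $0\le i<N$, $2\le j\le r$, $s_a\in I$ and $v_a\in W$. We put

$$R_N:=\sup_{\tau\in I}\ \operatorname{rank}H_N(\tau).$$

For the three kernels of Example 1.2 we have, respectively, $R_N\le1$, $R_N\le N-1$, and $R_1=\infty$.

We shall twice need the following choice of weights, of a kind familiar from factorization theorems such as [DM]. Let $\lambda_\nu\ge1$ tend to infinity, and call a sequence *rapid* if it is $O(\lambda_\nu^{-M})$ for every $M$. Suppose that $\|c_\nu\|_{C^M}$ is rapid for every $M$. Choose integers $M_\nu\to\infty$ so slowly that $\|c_\nu\|_{C^{M_\nu}}\le\lambda_\nu^{-M_\nu^2}$ for large $\nu$, and set $\delta_\nu=\lambda_\nu^{-M_\nu}$. Then

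$$\delta_\nu\ \text{ and }\ \delta_\nu^{-M}\|c_\nu\|_{C^M}\ \text{ are rapid, for every }M.\tag{2.4}$$

## 3. Multiple Fredholm equations.

Let $G\subset\mathbb R^d$ be a nonempty bounded open set, and let

$$(\Phi w)(x)=\sum_{j\ge1}\frac1{j!}\int_{G^j}f_j\big(x,y_1,\dots,y_j,w(y_1),\dots,w(y_j)\big)\,dy,\tag{3.1}$$

with $C^\infty$ kernels, which here may be vector-valued. We fix a bounded neighborhood $O$ of $\overline G\times W$. We assume that, for each $M$, the derivatives of $f_j$ of order at most $M$ in $x$ and at most $M$ in each pair $(y_i,v_i)$ are bounded by $C_M^{\,j}$ on $\overline G\times O^j$. This is automatic when the order is finite.

**Theorem 3.1.** *There are $C^\infty$ kernels $a$ and $g$, with $a$ scalar-valued, such that for every input*

$$z(x)=\int_Ga(x,y,w(y))\,dy,\qquad(\Phi w)(x)=\int_Gg(x,y,z(y))\,dy .\tag{3.2}$$

*Proof:* Multiply $f_j$, in each pair $(y_i,v_i)$, by a fixed cutoff function that is supported in $O$ and equals $1$ on $\overline G\times W$. Expand the result in a real trigonometric series $\sum_\gamma c_\gamma(x)\prod_ie_{\gamma_i}(y_i,v_i)$, with $|e_{\gamma_i}|\le1$. After enlarging $C_M$, we have

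$$\|c_\gamma\|_{C^M}\le C_M^{\,j}\prod_i(2+|\gamma_i|)^{-M}.$$

To the numbers $b_i=|G|^{-1}\int_Ge_{\gamma_i}(y,w(y))\,dy$ we apply the polarization identity

$$b_1\cdots b_j=\frac{j^j}{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\Big(\frac1j\sum_i\epsilon_ib_i\Big)^j .$$

With $\nu=(j,\gamma,\epsilon)$, this gives

$$(\Phi w)(x)=\sum_\nu c_\nu(x)\,\ell_\nu(w)^{j},\qquad\ell_\nu(w)=\int_Ga_\nu(y,w(y))\,dy\in[-1,1].$$

Put $\lambda_\nu=\prod_i(2+|\gamma_i|)$. Because of the factor $1/j!$ in (3.1), the norms $\|c_\nu\|_{C^M}$ are rapid. Also $\sum_\nu\lambda_\nu^{-b}<\infty$ once $b$ is so large that $2\sum_{\gamma_1}(2+|\gamma_1|)^{-b}<1$.

We can therefore place in $G$ disjoint balls with radii proportional to $\lambda_\nu^{-b}$. Let $\chi_\nu$ and $\kappa_\nu$ be rescaled bump functions supported in the $\nu$-th ball, with $\int\kappa_\nu=1$ and $\chi_\nu=1$ on the support of $\kappa_\nu$. Let $\phi_j(s)$ be $s^j$, cut off smoothly between $|s|=1$ and $|s|=1+1/j$. Each $C^M$ norm of $a_\nu,\chi_\nu,\kappa_\nu,\phi_j$ is bounded by a constant times a power of $\lambda_\nu$. With the weights (2.4), the series

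$$a(x,y,v)=\sum_\nu\delta_\nu\chi_\nu(x)a_\nu(y,v),\qquad g(x,y,z)=\sum_\nu c_\nu(x)\kappa_\nu(y)\phi_j(z/\delta_\nu)$$

converge in every $C^M$. On the support of $\kappa_\nu$ we have $z=\delta_\nu\ell_\nu(w)$, and (3.2) follows. ///

*Remark 3.1.* A multiple-integral cost can be included as one more component of $\Phi$. Thus the Fredholm control problems of [B], with smooth data and with states and controls in a compact set, are first-order problems.

They are called non-Pontryaginian in [B], but the usual needle argument applies to them whenever the linearized state equation is uniquely solvable. If the control is changed on a set $E$, the part of a double integral over $E\times E$ is $O(|E|^2)$, and it does not affect the first variation. The distinction between the orders appears instead in the realization problem for causal equations, to which we now turn.

## 4. Factorization of causal kernels.

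In Section 3, each term of a series was computed on its own piece of the domain. In the Volterra case, a term must be computed after its inputs have arrived and before its output is due. These time windows are arbitrarily short and occur everywhere, so they cannot be made disjoint. We replace disjointness by a multilinear form of orthogonality.

**Lemma 4.1.** *Let $r\ge1$, and let $E_1,E_2,\dots$ be any nonempty open subintervals of $I$. There are real functions $\psi_{\nu,0},\dots,\psi_{\nu,r}\in C_c^\infty(E_\nu)$ such that*

$$\int_I\psi_{\nu_0,0}\,\psi_{\nu_1,1}\cdots\psi_{\nu_r,r}=\begin{cases}1,&\nu_0=\dots=\nu_r,\\0,&\text{otherwise,}\end{cases}\tag{4.1}$$

*and $\|\psi_{\nu,i}\|_{C^k}\le C_{k,r}\,(\nu^A/|E_\nu|)^{k+1}$ for all $k$, where $A$ depends only on $r$.*

*Proof:* We proceed by induction on $\nu$. Let $M=\nu^{r+1}$, $Q_r=2M$, and $Q_i=2MQ_{i+1}\cdots Q_r$ for $i<r$. Divide $E_\nu$ into

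$$Q=Q_1\cdots Q_r=(2M)^{2^r-1}$$

equal cells, labelled by $q=(q_1,\dots,q_r)$ with $1\le q_i\le Q_i$. Let $b_q$ be a fixed nonzero, nonnegative bump function, rescaled to the cell $q$. We seek vectors $e_i\in\mathbb R^{Q_i}$ and a number $c$, and put

$$\psi_{\nu,i}=\sum_qe_i(q_i)\,b_q\quad(1\le i\le r),\qquad\psi_{\nu,0}=c\sum_qe_1(q_1)\cdots e_r(q_r)\,b_q .$$

Consider a tuple $(\nu_0,\dots,\nu_r)$ whose largest entry is $\nu$ and whose entries are not all equal. There are at most $M$ such tuples. The corresponding integral (4.1) is a multiple of

$$\sum_qm(q)\prod_{i=1}^re_i(q_i)^{d_i},\qquad d_i=\mathbf 1_{\nu_0=\nu}+\mathbf 1_{\nu_i=\nu},\tag{4.2}$$

where $m(q)$ depends only on $b_q$ and on functions already constructed. At least one exponent $d_i$ equals $1$. We assign the tuple to such an index $i$.

Now choose $e_1,\dots,e_r$ in this order. At step $i$ we require, for every tuple assigned to $i$ and every $(q_{i+1},\dots,q_r)$, that

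$$\sum_{q_1,\dots,q_i}m(q)\prod_{a\le i}e_a(q_a)^{d_a}=0 .$$

These are at most $Q_i/2$ homogeneous linear equations for $e_i$, so there is a solution with $\max|e_i|=1$. All the sums (4.2) then vanish.

For the tuple $(\nu,\dots,\nu)$ the integral is $c\sum_q\prod_ie_i(q_i)^2\int b_q^{r+1}$. Its terms are nonnegative, and the product equals $1$ for some $q$. Hence the integral equals $1$ for some $c$ with $0<c\le C_rQ/|E_\nu|$. The bounds on the derivatives follow. ///

**Lemma 4.2.** *There is an integer $c=c(r,m)$ with the following property. Let $0\le k\le\infty$ and $N\ge c(k+1)$. Let $W_i\subset\mathbb R^{m_i}$ be compact, where $0\le m_i\le m$. Let $F(t,s_1,\dots,s_r,v_1,\dots,v_r)$ be a $C^N$ function that vanishes whenever $\max_is_i\ge t$. Then, on $I^{r+1}\times\prod_iW_i$,*

$$F(t,s,v)=\int_0^1K(t,\sigma)\prod_{i=1}^rg_i(\sigma,s_i,v_i)\,d\sigma,\tag{4.3}$$

*where $K$ and $g_i$ are $C^k$, $K(t,\sigma)=0$ for $\sigma\ge t$, and $g_i(\sigma,s,v)=0$ for $s\ge\sigma$. For finite $k$, the $g_i$ are independent of $F$, and $K$ depends linearly on $F$.*

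*Proof:* After multiplication by a fixed cutoff function, $F$ has compact support. When $N=\infty$, the estimates below are used with all finite values of $N$.

Take a smooth $\theta$ that equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$. Take $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For $\varepsilon=2^{-l}$, put

$$\Omega_l=\prod_i\theta\big((t-s_i)/\varepsilon\big),\qquad F_{lj}=\chi(t/\varepsilon-j)\,(\Omega_l-\Omega_{l-1})\,F .$$

On the support of $F_{lj}$ we have $3\varepsilon\le t-\max_is_i\le8\varepsilon$, and

$$t>(j-1)\varepsilon,\qquad\max_is_i\le(j-2)\varepsilon .\tag{4.4}$$

For times in $I$ we have $\Omega_0=0$, so that $F=\sum F_{lj}$, summed over $l\ge1$ and $2\le j\le2^l$. The derivatives of $F$ up to order $N$ vanish for $t\le\max_is_i$. Taylor's formula therefore gives

$$\|F_{lj}\|_{C^a}\le C\varepsilon^{N-a}\qquad(a\le N).$$

Expand $F_{lj}$ in a real trigonometric series in $(s,v)$, on a fixed large cube, with frequencies $\gamma$. By (4.4), we may multiply the series, in each $s_i$, by a cutoff function that equals $1$ for $s_i\le(j-2)\varepsilon$ and $0$ for $s_i\ge(j-\frac32)\varepsilon$. Number the triples $(l,j,\gamma)$ by $\nu=1,2,\dots$, in order of increasing $\lambda_\nu=2^l(1+|\gamma|)$. We obtain

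$$F=\sum_\nu c_\nu(t)\prod_{i=1}^ra_{\nu,i}(s_i,v_i).$$

Here the $a_{\nu,i}$ do not depend on $F$, and

$$\|a_{\nu,i}\|_{C^{k'}}\le C\lambda_\nu^{k'},\qquad\|c_\nu\|_{C^{k'}}\le C\lambda_\nu^{-L}\quad\text{whenever }k'+2L\le N.\tag{4.5}$$

The second bound comes from the estimate for $F_{lj}$ with $a=k'+L$.

The interval $E_\nu=\big((j-\frac32)\varepsilon,(j-1)\varepsilon\big)\subset I$ lies after the time supports of the $a_{\nu,i}$ and before the support of $c_\nu$. Apply Lemma 4.1 to these intervals. We have $\nu\le C\lambda_\nu^{1+r(1+m)}$ and $|E_\nu|\ge1/(2\lambda_\nu)$. Hence there is an integer $b=b(r,m)\ge1$ with

$$\|\psi_{\nu,i}\|_{C^{k'}}\le C_{k'}\lambda_\nu^{b(k'+1)},\qquad\sum_\nu\lambda_\nu^{-b}<\infty .$$

We define

$$K(t,\sigma)=\sum_\nu\delta_\nu^{-r}c_\nu(t)\psi_{\nu,0}(\sigma),\qquad g_i(\sigma,s,v)=\sum_\nu\delta_\nu\,\psi_{\nu,i}(\sigma)a_{\nu,i}(s,v).$$

For finite $k$, take $\delta_\nu=\lambda_\nu^{-3b(k+1)}$, and take $L=(3r+2)b(k+1)$ in (4.5). This is allowed when $c=(6r+4)b+1$. The terms of both series are then $O(\lambda_\nu^{-b})$ in $C^k$. For $k=\infty$, take the weights (2.4); both series then converge in every $C^{k'}$.

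The position of $E_\nu$ gives the support properties, and (4.1) gives (4.3). ///

*Remark 4.1.* Suppose the kernels $f_j$, $j\ge2$, vanish to infinite order on the hyperplanes $s_a=t$. Replace them by zero for $\max_as_a\ge t$. Lemma 4.2 then gives a first-order realization of class $\infty$. Consequently, whether an operator (1.2) has such a realization depends only on the Taylor series of its kernels along these hyperplanes.

## 5. A superposition theorem for multiple Volterra integrals.

A *filter of class $k$* is a map $x\mapsto\int_0^tK(t,s)x(s)\,ds$ with $K\in C^k$. A *circuit* starts from given bounded measurable signals and produces new ones in finitely many steps. Each step applies a filter to an available signal, or multiplies two available signals.

**Theorem 5.1.** *Let $r\ge1$ and $0\le k<\infty$. There is a number $n\le C_r(k+1)^{r-1}$, and a circuit with at most $n$ filters of class $k$, which produces from $x_1,\dots,x_r$ signals $X_1,\dots,X_n$ and $\xi_1,\dots,\xi_n$ with the following property. For every $F\in C^\infty(\mathbb R^{r+1})$ there are $C^k$ kernels $K_1,\dots,K_n$, depending linearly on $F$, such that*

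$$\int_{t>s_1>\dots>s_r>0}F(t,s)\,x_1(s_1)\cdots x_r(s_r)\,ds=\sum_{a=1}^nX_a(t)\int_0^tK_a(t,s)\,\xi_a(s)\,ds\tag{5.1}$$

*for all $t\in I$ and all bounded measurable $x_1,\dots,x_r$. Each $X_a$ is a product, possibly empty, of outputs of filters.*

For Section 7 we need a larger family of integrals. Let $N=c(k+1)+1$, where $c$ is valid in Lemma 4.2 for all orders up to $r$. For $1\le j+\ell\le r$ and $F\in C^\infty$, consider

$$\int_{t>s_1>\dots>s_j>0}\int_{[0,t]^\ell}\ \prod_{a=1}^\ell(t-s_a')^N\,F\big(t,s,s',w(s')\big)\prod_{i=1}^jx_i(s_i)\,ds'\,ds .\tag{5.2}$$

When $\ell>0$, we also count the maps $w\mapsto\int_0^tg(t,s,w(s))\,ds$, with $g\in C^k$, as filters.

**Lemma 5.1.** *The integral (5.2) has a representation as on the right side of (5.1), with a circuit independent of $F$ and with kernels $K_a$ linear in $F$. The total number of filters, including the $K_a$, is at most $C_rN^j$. If $\ell=0$, it is at most $C_rN^{j-1}$.*

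*Proof:* We use induction on $j$, with $\ell$ fixed. If $\ell=0$ and $j=1$, the integral is a single filter. In every other case, put $s_0=t$ and $F_0=F$, and apply Taylor's formula successively in $s_i$, at the point $s_i=s_{i-1}$:

$$F_{i-1}=T_i+(s_{i-1}-s_i)^NF_i\qquad(1\le i\le j).$$

Here $F_i$ is smooth, and $T_i$ is a polynomial in $s_i$ of degree less than $N$, whose coefficients are smooth in the other variables. It follows that

$$F=\sum_{i=1}^j\sum_{b<N}s_i^{\,b}\,F_{ib}+F_j\prod_{i=1}^j(s_{i-1}-s_i)^N,\tag{5.3}$$

where $F_{ib}$ is smooth and does not depend on $s_i$. All these functions depend linearly on $F$.

The last term of (5.3) contributes an integral over $I^{j+\ell}$ with the kernel

$$F_j\prod_i(s_{i-1}-s_i)_+^N\prod_a(t-s'_a)_+^N .$$

This kernel is $C^{N-1}$, and it vanishes when any integration variable is at least $t$. Apply Lemma 4.2, with $m_i=0$ for the variables $s_i$. The contribution becomes $\int_0^tK(t,\sigma)\,z_1(\sigma)\cdots z_{j+\ell}(\sigma)\,d\sigma$, where

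$$z_i(\sigma)=\int_0^\sigma g_i(\sigma,s)x_i(s)\,ds,\qquad z_{j+a}(\sigma)=\int_0^\sigma g_{j+a}(\sigma,s,w(s))\,ds .$$

It uses at most $r+1$ filters, and only $K$ depends on $F$. This also settles the case $j=0$.

For the other terms of (5.3), introduce the filter outputs $Y_{ib}(t)=\int_0^ts^bx_i(s)\,ds$. Integration with respect to $s_i$ gives the factor $Y_{ib}(s_{i-1})-Y_{ib}(s_{i+1})$, where $s_{j+1}=0$. We are left with at most two integrals of type (5.2), with $j-1$ in place of $j$. In the first, the signal $x_{i-1}$ is multiplied by $Y_{ib}$; if $i=1$, the whole integral is multiplied by $Y_{1b}(t)$ instead. In the second, the signal $x_{i+1}$ is multiplied by $Y_{ib}$; if $i=j$, this integral is absent.

The induction hypothesis applies to these integrals. The number $n(j)$ of filters satisfies

$$n(j)\le r+1+jN\big(1+2n(j-1)\big),$$

which gives the stated bounds. ///

Theorem 5.1 is the case $\ell=0$, $j=r$, $m=0$.

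If the outputs of all filters are taken as state variables, a representation (5.1) becomes a first-order system of class $k$. It is triangular and polynomial in the state, and so it is solvable on $I$. Splitting cubes into simplices, and taking monomials in $w$ for the $x_i$, we obtain:

**Corollary 5.1.** *If the kernels in (1.2) are polynomials in $v_1,\dots,v_j$ with $C^\infty$ coefficients, then $n_k\le C(k+1)^{r-1}$ for every finite $k$. The constant depends only on $r$, $m$ and the degree.*

## 6. The response of a realization to needle variations.

For necessary conditions, we must recover the kernels $f_j$ from a realization. We use variational equations, as is customary for differential systems [G].

Fix a realization (2.2) of class $0$, and let $\bar z$ be its state for the constant input $v_0$. Take distinct times $s_1,\dots,s_j\in(0,1)$ and values $v_1,\dots,v_j\in W$, where $1\le j\le r$. We call the pairs $(s_a,v_a)$ *needles*.

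Let $\eta_1,\dots,\eta_j$ be commuting symbols with $\eta_a^2=0$, and write $\eta^A=\prod_{a\in A}\eta_a$. On $I\times W$ define the measure

$$\mu=d\sigma\otimes\delta_{v_0}+\sum_a\eta_a\,\delta_{s_a}\otimes(\delta_{v_a}-\delta_{v_0}).$$

We consider the equation

$$z(t)=g_0(t)+\sum_{l=1}^p\int_{t>\sigma_1>\dots>\sigma_l>0}g_l\big(t,\sigma,z(\sigma),\omega\big)\,\mu^{\otimes l}(d\sigma,d\omega)\tag{6.1}$$

for $z=\bar z+\sum_{A\ne\emptyset}\eta^Az_A$. Functions of $z$ are evaluated by their Taylor expansions at $\bar z$, which terminate.

The coefficient of $\eta^A$ in (6.1) is a linear Volterra equation for $z_A$. Its kernel is bounded, and its free term involves only the $z_B$ with $B\subsetneq A$. By induction and Gronwall's inequality, $z_A$ has these properties:

- it is uniquely determined, and depends only on the needles in $A$;
- it vanishes for $t\le\max_{a\in A}s_a$, and is continuous afterwards;
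- it is bounded uniformly in the needles.

**Lemma 6.1.** *For $t>\max_as_a$, the coefficient of $\eta_1\cdots\eta_j$ in $h(t,z(t))$ equals $f_j(t,s,v)$.*

*Proof:* In $\mu$, replace $\eta_a\delta_{s_a}$ by $x_a(\sigma)\,d\sigma$, with $x_a\in L^1(I)$. The right side of (6.1) becomes a smooth map from $C(I)^n\times L^1(I)^j$ to $C(I)^n$. Its derivative in $z$ at $(\bar z,0)$ is a Volterra operator with a bounded kernel. By the implicit function theorem, the solution, and hence the output $Y(x)=h(t,z(t))$, is smooth near $x=0$.

Let $x^a$ have the indicator function of $[s_a,s_a+\varepsilon]$ as its $a$-th component, and zero as its other components. For small $\varepsilon$, the point $\sum_{a\in A}x^a$ corresponds to an actual input. We evaluate

$$\sum_A(-1)^{j-|A|}\,Y\Big(\sum_{a\in A}x^a\Big)$$

in two ways. By (1.2) and (2.1), it equals $\varepsilon^jf_j(t,s,v)+o(\varepsilon^j)$. By the smoothness of $Y$, it equals $D^jY(0)[x^1,\dots,x^j]+o(\varepsilon^j)$.

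The quantity $\varepsilon^{-j}D^jY(0)[x^1,\dots,x^j]$ is the coefficient of $\eta_1\cdots\eta_j$ in the output of (6.1), when each $\delta_{s_a}$ is replaced by the uniform probability on $[s_a,s_a+\varepsilon]$. By induction on $|A|$, the corresponding coefficients $z_A^\varepsilon$ are uniformly bounded, and they converge to $z_A$ locally uniformly away from $\{s_a:a\in A\}$. Indeed, a coefficient that is integrated against the $a$-th needle does not contain $\eta_a$, and so it converges uniformly near $s_a$. Letting $\varepsilon\to0$ finishes the proof. ///

## 7. Necessary and sufficient conditions for reduction to first order.

We shall prove:

**Theorem 7.1.** *Let $\Phi$ be an operator (1.2) of order $r\ge2$ whose kernels are $C^\infty$ and analytic in time. There is an integer $C=C(r,m)$ such that, for every finite $k$,*

$$R_{k+1}\le r\,(k+1)\,n_k^{\,r},\qquad n_k\le C\Big((k+1)\big(1+R_{C(k+1)}\big)\Big)^r .\tag{7.1}$$

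*In particular, $\Phi$ has first-order realizations of every finite class if and only if all the ranks $R_N$ are finite.*

*Proof of the first inequality:* Take a first-order realization of class $k$ and dimension $n$, and fix $\tau\in(0,1)$. Place the first needle at $(\tau,v)$, and the others at distinct times in $(0,\tau)$. Write the solution of (6.1) as $z'+\eta_1z''$, where $z'$ and $z''$ do not contain $\eta_1$. Then $z'$ is independent of $v$.

Put $\Delta(t,z,v)=g_1(t,\tau,z,v)-g_1(t,\tau,z,v_0)$. For $t>\tau$,

$$z''(t)=\Delta(t,z'(\tau),v)+\int_\tau^t\partial_zg_1\big(t,\sigma,z'(\sigma),v_0\big)\,z''(\sigma)\,d\sigma .\tag{7.2}$$

The coefficient of $\eta_1$ in the output is $\partial_zh(t,z'(t))\,z''(t)$.

Let $\Lambda(v)$ be the list of the derivatives $\partial_t^i\partial_z^\beta\Delta(\tau,\bar z(\tau),v)$ with $i\le k$ and $|\beta|\le r-1$. Its length is

$$D=(k+1)\,n\binom{n+r-1}{r-1}\le r(k+1)n^r .$$

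Suppose that a finite linear combination $\sum_vc_v\Lambda(v)$ vanishes. Then the same combination of the free terms in (7.2) is $o((t-\tau)^k)$. By Gronwall's inequality, so is the same combination of the solutions. Lemma 6.1 gives

$$\sum_vc_v\,f_j(t,\tau,s_2,\dots,s_j,v,v_2,\dots,v_j)=o\big((t-\tau)^k\big)\qquad(t\downarrow\tau).$$

Hence any $D+1$ rows of $H_{k+1}(\tau)$ are linearly dependent on those columns whose times $s_2,\dots,s_j$ are distinct and lie in $(0,\tau)$.

A minor of size $D+1$ is an analytic function of $\tau$ and of the times in its columns. We have shown that it vanishes on a nonempty open set, so it vanishes identically. Thus $R_{k+1}\le D$.

*Proof of the second inequality:* Take $N$ as in (5.2), and suppose that $R=R_N$ is finite. We regard each column of $H_N(s)$ as a function $\phi(s,v)$. We first construct smooth functions $e_\alpha(s,v)$ and smooth curves $u_\alpha(s)\in\mathbb R^m$, $1\le\alpha\le2R$, such that the operator

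$$(\Pi\phi)(s,v)=\sum_\alpha e_\alpha(s,v)\,\phi(s,u_\alpha(s))\tag{7.3}$$

leaves every column unchanged on $I\times W$. Moreover, $u_\alpha(s)$ will lie in $W$ wherever $e_\alpha(s,\cdot)\ne0$. If $R=0$, we take $\Pi=0$.

Fix $s^*\in I$. The minors of size $R$ are analytic functions of $s$, and not all of them vanish identically. Choose one, $d(s)$, with the least order of vanishing at $s^*$. Let $u_1,\dots,u_R\in W$ label its rows, and let $d_\alpha(s,v)$ be the minor in which the row $u_\alpha$ is replaced by the row $v$. All minors of size $R+1$ vanish, so every column satisfies

$$d(s)\,\phi(s,v)=\sum_{\alpha=1}^Rd_\alpha(s,v)\,\phi(s,u_\alpha).$$

For $v\in W$, the function $d_\alpha(\cdot,v)$ vanishes at $s^*$ to at least the order of $d$. By Taylor's formula with integral remainder, $d_\alpha/d$ agrees, for $s$ near $s^*$ and $v\in W$, with a smooth function. This gives a local formula (7.3) with $R$ constant nodes.

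Patch the local formulas with a finite smooth partition of unity on $I$, in which only consecutive members have intersecting supports. The formulas with even indices merge into one with $R$ terms, if we let $u_\alpha(s)$ pass smoothly from one node to the next between the supports. The same holds for the odd indices. This proves (7.3).

Let $\Pi_a$ denote $\Pi$ acting in the pair $(s_a,v_a)$. These operators commute, and for $2\le j\le r$

$$f_j=\sum_{A\subset\{1,\dots,j\}}\ \prod_{a\in A}\Pi_a\prod_{a\notin A}(1-\Pi_a)\,f_j .\tag{7.4}$$

We now work on $I^{j+1}\times W^j$. By (7.3) and the symmetry of $f_j$, the $t$-derivatives of $(1-\Pi_a)f_j$ of order less than $N$ vanish on the hyperplane $s_a=t$. Hence all its time derivatives of order less than $N$ vanish there. The operators $\Pi_b$, $b\ne a$, preserve this property. Taylor's formula at $s_a=t$, applied in each variable $s_a$ with $a\notin A$, gives

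$$\prod_{a\notin A}(1-\Pi_a)f_j=\prod_{a\notin A}(t-s_a)^N\cdot\widetilde F_A,\qquad\widetilde F_A\in C^\infty .$$

Insert this in (7.4), expand the operators $\Pi_a$ by (7.3), and split the cube of the variables $s_a$, $a\in A$, into simplices. The $j$-th integral in (1.2) becomes a sum of at most $j!\,(1+2R)^j$ integrals of type (5.2), with signals $x_i(s)=e_\alpha(s,w(s))$.

Lemma 5.1 realizes each of these with at most $C_rN^r$ state variables. One more variable takes care of $f_0$ and $f_1$. Since $N\le C(k+1)$ and $R_N$ is nondecreasing in $N$, the second inequality follows. ///

*Remark 7.1.* If the kernels do not depend on time, then $R_N=R_1$ for all $N$. In particular, for a smooth symmetric $g$, the operator $\int_0^t\int_0^tg(w(s_1),w(s_2))\,ds$ has a first-order realization of class $0$ if and only if the matrix $[g(v_1,v_2)]_{v_1,v_2\in W}$ has finite rank.

## 8. Volterra systems whose order cannot be lowered.

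In this section $r\ge2$, $v_0=0$, and $f_j=0$ for $j<r$.

### 8.1. Multilinear and bilinear systems.

Write $s_0=t$, and let $F$ be a smooth symmetric function which, near $I^{r+1}$, is given by

$$F(s_0,\dots,s_r)=\prod_{0\le a<b\le r}\Gamma(1+s_a+s_b).\tag{8.1}$$

We shall use Hölder's theorem [H]: the gamma function and its derivatives satisfy no nonzero polynomial relation. The use of differential transcendence to exclude superpositions goes back to Hilbert and to Ostrowski [O].

**Theorem 8.1.** *Let $W=[0,1]$ and $f_r=F\,v_1\cdots v_r$, with $F$ as in (8.1). For every finite $k$,*

$$\frac{(k+1)^{r-1}}{(r!)^2}\le n_k\le C_r(k+1)^{r-1}.$$

*A realization of order $p<r$, class $k$ and dimension $n$ satisfies $n^r\ge c_r(k+1)^{r-p}$, with $c_r>0$. In particular, no realization of order less than $r$ is of class $\infty$.*

*Proof:* The upper bound is Theorem 5.1. For the lower bounds, take a realization of order $p$, class $k$ and dimension $n$. Repeated differentiation of (2.2) shows that $\bar z\in C^k$.

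Let $\tau=\frac12$, and give all needles the value $1$. Put the $r$-th needle at $s\in(0,\tau)$, and the others in $(\tau,t)$. In (6.1), carry out all integrations over $[0,\tau]$. For $t>\tau$ we get

$$z(t)=\sum_{l=0}^p\int_{t>\sigma_1>\dots>\sigma_l>\tau}\big(\hat g_l+\eta_r\,\hat g_l^{\,s}\big)\big(t,\sigma,z(\sigma),\omega\big)\,\mu^{\otimes l}(d\sigma,d\omega).$$

The new kernels are of class $k$ and do not depend on the first $r-1$ needles. The $\hat g_l$ do not depend on $s$ either. Also $\hat g_p^{\,s}=0$, because a term with $p$ variables after $\tau$ has none before $\tau$.

Write $z=z'+\eta_rz''$, with $z'$ and $z''$ free of $\eta_r$. Then $z''$ solves a linear equation whose coefficients do not depend on $s$, and whose free term is

$$\sum_{l<p}\int_{t>\sigma_1>\dots>\sigma_l>\tau}\hat g_l^{\,s}\big(t,\sigma,z'(\sigma),\omega\big)\,\mu^{\otimes l}(d\sigma,d\omega).\tag{8.2}$$

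Gronwall's inequality, applied to one coefficient after another, bounds the solution of this equation on $(\tau,t]$ by a constant times the supremum of its free term there. The constant is uniform in the positions of the needles.

Let $\Lambda(s)$ be the list of the Taylor coefficients of order at most $k$, at $t=\sigma_1=\dots=\sigma_l=\tau$, of the functions

$$(\partial_z^\beta\hat g_l^{\,s})\big(t,\sigma,\bar z(\sigma),\omega\big),\qquad l<p,\quad|\beta|<r,\quad\omega\in\{0,1\}^l .$$

Its length $D$ is $(k+1)n$ if $p=1$, and at most $C_r(k+1)^pn^r$ in general.

Suppose that a finite combination $\sum_sc_s\Lambda(s)$ vanishes. The same combination of the terms (8.2) is then $o((t-\tau)^k)$. By Lemma 6.1,

$$\sum_sc_s\,F(t,s_1,\dots,s_{r-1},s)=o\big((t-\tau)^k\big),$$

uniformly for distinct $s_1,\dots,s_{r-1}\in(\tau,t)$. Near $(\tau,\dots,\tau)$, these points fill an open cone with that vertex. So the Taylor polynomial of degree $k$ of the left side vanishes there. Dividing by the factors of (8.1) that do not contain $s$, we find

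$$\sum_sc_s\prod_{a=0}^{r-1}\Gamma^{(\beta_a)}\big(\tfrac32+s\big)=0\qquad\text{whenever }\beta_0+\dots+\beta_{r-1}\le k.\tag{8.3}$$

By Hölder's theorem, the products in (8.3) that belong to different multisets $\{\beta_a\}$ are linearly independent functions on $(0,\tau)$. Their number $P$ satisfies

$$P\ge\frac1{r!}\binom{k+r}{r}\ge\frac{(k+1)^r}{(r!)^2}.$$

Choose $P$ points $s$ at which the matrix of their values is invertible. By (8.3), the corresponding vectors $\Lambda(s)$ are linearly independent. Hence $D\ge P$, which gives both lower bounds. ///

The second-order bilinear systems of [B] contain terms $\int_0^t\int_0^tD(t,s,\sigma)\,(y(s)\otimes u(\sigma))\,d\sigma\,ds$. When their data are $C^\infty$, Corollary 5.1 reduces them to first-order polynomial systems of class $k$ with $O(k)$ state variables. The same holds for the Volterra–Lotka systems of [B].

This order of growth is attained already by a bilinear system with two state variables. For $r=2$ and $F$ as in (8.1), let

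$$A(t,s,\sigma)=\tfrac12\big[F(t,s,\sigma)-F(t,t,\sigma)+F(t,s,t)-F(t,t,t)\big],$$

and consider

$$y_1(t)=\int_0^tu(s)\,ds,\qquad y_2(t)=\int_0^tF(t,t,t)\,y_1(s)u(s)\,ds-\int_0^t\!\!\int_0^t\partial_sA(t,s,\sigma)\,y_1(s)u(\sigma)\,d\sigma\,ds .$$

Since $A(t,t,\sigma)=0$, an integration by parts gives $y_2(t)=\frac12\int_0^t\int_0^tF(t,s,\sigma)u(s)u(\sigma)\,d\sigma\,ds$. This is the operator of Theorem 8.1.

### 8.2. Systems that are nonlinear in the control.

For kernels that are not polynomial in the input, the hierarchy is strict even in class $0$.

Call a function of $r$ variables *split* if it is the product of a function of the variables in a nonempty proper subset and a function of the remaining variables. We use Naslund's lemma on partition rank [N], which extends Tao's lemma on slice rank. It states that a function on $\{1,\dots,Q\}^r$ that is nonzero exactly at the points $(q,\dots,q)$ is not a sum of fewer than $Q$ split functions.

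**Theorem 8.2.** *Let $W=[0,\pi]$ and*

$$f_r=\sum_{q\ge1}2^{-q}\sin(qv_1)\cdots\sin(qv_r).$$

*Then $\Phi$ has no realization of class $0$ and order less than $r$.*

*Proof:* Suppose there is one, of order $p<r$. Put the needles at $s_a=a\varepsilon$, and let $\varepsilon\to0$. For $t\le(r+1)\varepsilon$, every term of (6.1) that contains an integration with respect to Lebesgue measure is $O(\varepsilon)$. By induction on $i$, the limits $Z_i=\lim z(i\varepsilon)$ exist for $1\le i\le r+1$, and

$$Z_i=g_0(0)+\sum_{\substack{B\subset\{1,\dots,i-1\}\\1\le|B|\le p}}\eta^B\,\Delta_B\big((Z_b)_{b\in B},(v_b)_{b\in B}\big).\tag{8.4}$$

Here $\Delta_B$ is $g_{|B|}$ with all times equal to $0$, differenced between $v_b$ and $v_0$ in each input variable. The coefficient of $\eta^A$ in $Z_i$ is a continuous function of $(v_a)_{a\in A}$ alone.

Every set $B$ in (8.4) is a nonempty proper subset of $\{1,\dots,r\}$. Expanding $\Delta_B$ at $g_0(0)$, we see that each component of the coefficient of $\eta_1\cdots\eta_r$ in $Z_{r+1}$ is a finite sum of continuous split functions of $v_1,\dots,v_r$. The same is true for $h(0,Z_{r+1})$, because its other terms are products over partitions with at least two blocks.

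By Lemma 6.1, $f_r$ is therefore a finite sum of continuous split functions. Integrate this identity against $\prod_a\sin(q_av_a)$ over $[0,\pi]^r$. We obtain, for every $Q$, a function on $\{1,\dots,Q\}^r$ that is nonzero exactly on the diagonal, written as a sum of a fixed number of split functions. For large $Q$ this contradicts Naslund's lemma. ///

We have not found a criterion for first-order realizations of class $\infty$, nor for reduction to an intermediate order $1<p<r$.
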